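# A proximal quasi-Newton method with square-root complexity in the number of blocks for convex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f+g$, where $f$ and $g$ are closed convex functions and $g$ is a sum of $N$ terms acting on disjoint blocks of at most $d$ variables. Both functions are accessed only through exact proximal operators in block-diagonal metrics. We assume that a primal-dual solution exists within a known distance $R$ of the starting point. We give a restarted Peaceman–Rachford scheme whose metric, step length and smoothing parameter are computed from secant pairs of $g$. With high probability, it reduces the optimality residual to $\varepsilon R$ in $d\sqrt N\log(1/\varepsilon)$ proximal evaluations, up to logarithmic factors. For blocks of equal size, this improves the cutting-plane bound by a factor $\sqrt N$, again up to logarithms. For a fully separable $g$ on $\mathbb R^n$, the scheme is deterministic and needs $O(\sqrt n\,\log(2n)\log(2n/\varepsilon))$ evaluations. This is the interior-point iteration count up to one logarithm. No barrier, smoothness, strong convexity or error bound is required.

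**2020 AMS Subject Classification:** 65K05; 90C25; 90C53; 90C60

## 1. Introduction

This paper concerns the number of proximal steps needed to solve
$$\min_{x\in\mathbb R^n}\ \mathcal L(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^N g_i(x^{(i)}),\tag{1.1}$$
to high accuracy. The functions are closed and convex, and each block $x^{(i)}$ has at most $d$ entries. Linear and convex quadratic programs, the lasso, sparse logistic regression, and their fused and grouped variants can all be written this way.

Proximal Newton methods [LSS] use curvature by evaluating the proximal operator of $g$ in the Hessian metric of $f$. For quadratic $f$, that subproblem is (1.1) itself. Adeoye and Bemporad [AB] proposed a much cheaper iteration, made of one regularized Newton system and one proximal step in a *diagonal* metric. They read the metric and the step length off a smoothing of $g$, and they leave open the adaptive choice of the smoothing parameter and explicit complexity estimates. This raises a basic question: can iterations of this cost remove the dependence on conditioning altogether, and how many are needed?

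Splitting methods [LM] have the same cost per iteration. Their known linear rates depend on condition numbers [GB], and those of related restarted primal-dual methods depend on Hoffman-type constants [AHLL]. Many rules adapt the penalty or the metric [XFG, LT, VGL, ZGU], and links with the central path are studied in [XF, PG]. We know of no bound of the kind proved below for these rules.

Two other families of methods avoid condition numbers.

- Interior-point methods take $O(\sqrt n\log(1/\varepsilon))$ steps [NN], and one term can be treated by its proximal operator [TKC]. They need a computable self-concordant barrier for the other term. For a general block $g_i$, the universal barrier involves a volume computation.
- Cutting planes applied to the splitting operator need only proximal evaluations, but use $O(n\log(1/\varepsilon))$ of them [HKS]. For sums of functions with small supports, [DJLPY] needs a number of single-term subgradient queries nearly linear in the total support size.

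We show that, up to logarithmic factors,
$$d\sqrt N\,\log(1/\varepsilon)$$
evaluations of the proximal operators of $f$ and $g$ suffice (Theorem 6.6). One evaluation for $g$ treats all blocks in parallel. The evaluations must be exact and available in any block-diagonal metric, and a bound on the distance to a primal-dual solution must be known. For $d\ge2$ the guarantee holds with high probability.

For $d=1$, a deterministic splitting method thus attains the interior-point count up to a logarithm, with one rule for every separable penalty. For $N=1$, a quasi-Newton method attains the cutting-plane count, up to logarithms, for two arbitrary convex functions. For $N$ equal blocks the leading factor is $n/\sqrt N$, which is sublinear in the dimension.

The argument rests on three observations.

1. Two proximal steps of $g$, taken at opposite perturbations of a point, give a secant pair of $\partial g$. A rank-two update with this pair shrinks the scaled distance to the solution along the perturbation, up to a cost controlled by a Bregman gap of $g$.
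2. An over-relaxed Peaceman–Rachford iteration controls this gap in terms of its own drift. A second rank-two update, along the drift, cancels most of the resulting error. Perturbations that grow with the drift cancel the rest.
3. The resulting potential decreases in proportion to the *square* of the drift, while the step length is inversely proportional to its first power. This produces the square root.

Alternating a first-order method with rescaling is the principle of Chubanov's algorithm [Ch] and its multi-rank relatives [HR]. Updates that balance primal and dual secant vectors appear in Li's preconditioner [Li], and averages of proximal operators underlie the proximal average [BGLW]. From [AB] we take the plan of letting a smoothing of $g$ determine the metric and the step length. We do not use self-concordance of infimal convolutions, which can fail: the quadratic kernel turns $|\cdot|$ into the Huber function, which is not $C^2$.

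**Paper organization.** Section 2 fixes the notation and assumptions. Section 3 introduces the regularization and the smoothing. Section 4 states the algorithm, and Section 5 applies it to structured penalties. Section 6 proves the complexity bound, and Section 7 concludes.

## 2. Notation and preliminaries

We write $\Gamma_0(\mathbb R^n)$ for the proper closed convex functions, $h^*$ for the conjugate of $h$, and $\|\cdot\|$ for the Euclidean and spectral norms. For $D\succ0$, let $\|x\|_D^2=\langle Dx,x\rangle$ and
$$\operatorname{prox}^D_h(c)=\operatorname*{argmin}_z\ h(z)+\tfrac12\|z-c\|_D^2 .$$
Thus $z=\operatorname{prox}_h^D(c)$ if and only if $D(c-z)\in\partial h(z)$. We omit $D$ when $D=I$. All metrics are block diagonal with the blocks of (1.1).

We use two standard facts.

*Minty's parametrization* [BC]. Let $h\in\Gamma_0(\mathbb R^n)$. For each $c$ there is exactly one pair with $y\in\partial h(x)$ and $x+y=c$. Differences of two such pairs satisfy $\langle\Delta x,\Delta y\rangle\ge0$, and hence
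$$\|\Delta x\|^2+\|\Delta y\|^2\le\|\Delta c\|^2,\qquad \|\Delta x-\Delta y\|\le\|\Delta c\|.\tag{2.1}$$

*Lévy's lemma* [Ma, Theorem 14.3.2]. For $s\in[0,1]$, a $1$-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^q$ differs from its median by more than $s$ with probability at most $4e^{-qs^2/2}$.

Put
$$\mathcal F=\{(x,y):-y\in\partial f(x)\},\qquad \mathcal G=\{(x,y):y\in\partial g(x)\}.$$
The primal-dual solutions of (1.1) are the points of $\mathcal F\cap\mathcal G$. Our assumptions are:

- **P.1** $f\in\Gamma_0(\mathbb R^n)$.
- **P.2** $g_i\in\Gamma_0(\mathbb R^{n_i})$ and $n_i\le d$ for $i=1,\dots,N$.
- **P.3** $(0,0)\in\mathcal G$, and some $\hat p=(\hat x,\hat y)\in\mathcal F\cap\mathcal G$ has $\|\hat p\|\le R$, where $R>0$ is known.

The first part of P.3 is a normalization. One proximal step gives a point $(x_0,y_0)\in\mathcal G$. We then translate by $x_0$ and move the linear function $\langle y_0,\cdot\rangle$ from $g$ to $f$.

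**Definition 2.1.** Let $\varepsilon\in(0,1)$. An *$\varepsilon$-solution* consists of points $p^f=(x^f,y^f)\in\mathcal F$ and $p^g=(x^g,y^g)\in\mathcal G$ with
$$\|p^f\|\le2R,\qquad\|p^f-p^g\|\le\varepsilon R.$$

This condition can be checked, and it controls the objective. By the subgradient inequalities,
$$f(x^f)+g(x^g)-\min\mathcal L\le\langle y^g-y^f,x^g-\hat x\rangle+\langle y^f,x^g-x^f\rangle\le6\varepsilon R^2.\tag{2.2}$$

## 3. Regularization and smoothing

### 3.1. Regularization of $f$

A small perturbation of $\mathcal F$ lets us turn a small gap into a small residual. Set
$$\kappa=\varepsilon/8,\qquad \mathcal T(x,y)=(x-\kappa y,\ y-\kappa x).$$

**Lemma 3.1.** Suppose that P.1–P.3 hold.

1. There is $p^\circ\in\mathcal F$ such that $p^\star=(x^\star,y^\star):=\mathcal Tp^\circ$ belongs to $\mathcal G$. Moreover, $\|p^\star\|\le2R$.
2. If $p\in\mathcal F$ and $\mathcal Tp=(\tilde x,\tilde y)$, then
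$$F(p):=-\langle\tilde x-x^\star,\tilde y-y^\star\rangle\ge\kappa\|p-p^\circ\|^2 .$$
3. If $p^f\in\mathcal F$ and $F(p^f)\le\kappa^3R^2$, then $p^f$ forms an $\varepsilon$-solution with
$$x^g=\operatorname{prox}_g(x^f+y^f),\qquad y^g=x^f+y^f-x^g.\tag{3.1}$$

*Proof.* (1) By (2.1), $\mathcal G$ is the graph of a nonexpansive map $x+y\mapsto x-y$, and $\mathcal F$ is the graph of a nonexpansive map $x-y\mapsto x+y$. Both maps are defined on all of $\mathbb R^n$. The transformation $\mathcal T$ multiplies $x+y$ by $1-\kappa$ and $x-y$ by $1+\kappa$. So $\mathcal T\mathcal F$ is the graph of a strict contraction, and Banach's theorem gives a point of $\mathcal T\mathcal F\cap\mathcal G$.

Monotonicity of $\partial g$, applied to $p^\star$ and $\hat p$, gives
$$0\le\langle x^\circ-\hat x,y^\circ-\hat y\rangle-\kappa\langle p^\circ-\hat p,p^\circ\rangle+\kappa^2\langle x^\circ,y^\circ\rangle .$$
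The first term is nonpositive by monotonicity of $\partial f$. Hence $(1-\kappa/2)\|p^\circ\|\le R$, and $\|p^\circ\|\le16R/15$. Since $\|p^\star-p^\circ\|=\kappa\|p^\circ\|$, the bound follows.

(2) With $(\Delta x,\Delta y)=p-p^\circ$, we have $F(p)=\kappa\|p-p^\circ\|^2-(1+\kappa^2)\langle\Delta x,\Delta y\rangle$, and $\langle\Delta x,\Delta y\rangle\le0$.

(3) Part (2) gives $\|p^f-p^\circ\|\le\kappa R$. Therefore $\|p^f\|\le2R$ and $\|p^f-p^\star\|\le3\kappa R$. By (2.1), $\|p^g-p^\star\|\le3\sqrt2\,\kappa R$. Thus $\|p^f-p^g\|\le8\kappa R=\varepsilon R$. ∎

### 3.2. Smoothing of $g$ by proximal probes

Fix a *center* $(x,y)\in\operatorname{dom}g\times\operatorname{dom}g^*$ and a metric $D$, and let $W=D^{1/2}$. For $c\in\mathbb R^n$ define
$$U(c)=W\big(\operatorname{prox}_g^D(x+D^{-1}y+W^{-1}c)-x\big),\qquad V(c)=c-U(c).$$
The *probe point* $(x+W^{-1}U(c),\,y+WV(c))$ lies in $\mathcal G$. The maps $U$ and $V$ act block by block. In each block they are $1$-Lipschitz and satisfy $\langle\Delta U,\Delta V\rangle\ge0$.

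Given an offset $o$ and a perturbation $e$, let $u^\pm=U(o\pm e)$ and $v^\pm=V(o\pm e)$, and put
$$u=\tfrac12(u^++u^-),\quad v=\tfrac12(v^++v^-),\quad a=\tfrac12(u^+-u^-),\quad b=\tfrac12(v^+-v^-).\tag{3.2}$$
We call $(u,v)$ the *smoothed step* and $(a,b)$ the *secant pair*. In each block,
$$u+v=o,\qquad a+b=e,\qquad 0\le4\langle a,b\rangle\le\|e\|^2,\qquad\|a\|,\|b\|\le\|e\|.\tag{3.3}$$

The following quantities are used only in the analysis. The scaled errors of the center are
$$\xi=W(x-x^\star),\qquad\eta=W^{-1}(y-y^\star).$$
Its Bregman gap and its Fenchel gap are
$$E=g(x)-g(x^\star)-\langle y^\star,x-x^\star\rangle+g^*(y)-g^*(y^\star)-\langle x^\star,y-y^\star\rangle,$$
$$H=E-\langle\xi,\eta\rangle=g(x)+g^*(y)-\langle x,y\rangle .$$
Both are nonnegative and independent of $D$, and $E$ is a convex function of $(x,y)$. Finally, define the seminorms
$$X_i(u,v)=|\langle u^{(i)},\eta^{(i)}\rangle|+|\langle v^{(i)},\xi^{(i)}\rangle| .$$

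**Lemma 3.2.** Let $u=U(c)$, $v=V(c)$, $G=\langle\xi+u,\eta+v\rangle$ and $T=\langle u,v\rangle$. Then $G$ is the Bregman gap of the probe point, $T\ge-H$, and
$$\sum_iX_i(u,v)\le G+E+3H+T .$$

*Proof.* All quantities are sums over blocks, so we may assume that there is one block. Let
$$\varphi(s)=g(x^\star+W^{-1}s)-g(x^\star)-\langle y^\star,W^{-1}s\rangle .$$
Then $\varphi\ge0$, $\varphi^*\ge0$ and $E=\varphi(\xi)+\varphi^*(\eta)$. Since $\eta+v\in\partial\varphi(\xi+u)$, we have $G=\varphi(\xi+u)+\varphi^*(\eta+v)$. This is the first claim.

By the Fenchel–Young inequality, the numbers
$$B_1=\varphi(\xi+u)+\varphi^*(\eta)-\langle\xi+u,\eta\rangle,\qquad B_2=\varphi(\xi)+\varphi^*(\eta+v)-\langle\xi,\eta+v\rangle$$
are nonnegative. Their sum is $H+T$, which proves the second claim. Also,
$$\langle u,\eta\rangle=\varphi(\xi+u)-\varphi(\xi)+H-B_1,\qquad\langle v,\xi\rangle=\varphi^*(\eta+v)-\varphi^*(\eta)+H-B_2 .$$
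The triangle inequality gives the third claim. ∎

## 4. A proximal quasi-Newton scheme

The algorithm runs in *epochs* of $K$ splitting iterations. During an epoch, the center $(x,y)$, the metric $D$ and the smoothing parameter $\mu$ are fixed. Given a confidence parameter $\tau\ge1$, set
$$m=\lceil1400\,\tau^2d^{1/3}\rceil,\qquad\sigma=1/m,\qquad\beta=4800\,\tau,$$
$$\nu=(12d\beta^2+m)N,\qquad K=m\lceil\log_2\nu\rceil .$$
We have not tried to make the constants small. They satisfy
$$108\,d\beta^2\sigma^3\le1.\tag{4.1}$$

Iterates are averaged with weights $w_t=w_0(1+\sigma)^{-t}$, normalized so that $\sum_{t=0}^{K-1}w_t=1$. A bar denotes this average, as in $\bar u=\sum_{t<K}w_tu_t$. Since $2\le(1+\sigma)^m\le3$,
$$\frac{\sigma}{1+\sigma}\le w_0\le2\sigma,\qquad\sum_{t=K-m}^{K-1}w_t\le\frac2\nu .\tag{4.2}$$

### 4.1. Metric and step length

Let $(u_t,v_t)$ and $(a_t,b_t)$ be the smoothed steps and secant pairs of an epoch. Let $\lambda_t^{(i)}$ be the perturbation amplitude in block $i$, and put $\ell_t^{(i)}=\|(u_t^{(i)},v_t^{(i)})\|$. Define block-diagonal matrices $P$ and $Q$ by the following formulas, in which the block index is suppressed:
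$$P=\frac1\mu\Big(\frac{\bar v\bar v^\top}{\bar\ell}+\sum_{t<K}\frac{w_t\,b_tb_t^\top}{\tau\lambda_t}\Big),\qquad Q=\frac1\mu\Big(\frac{\bar u\bar u^\top}{\bar\ell}+\sum_{t<K}\frac{w_t\,a_ta_t^\top}{\tau\lambda_t}\Big).\tag{4.3}$$
The first terms are omitted in a block where $\bar\ell=0$. The step length is
$$\alpha=\frac1{4m+8\theta},\qquad\theta=\max\{\|P\|,\|Q\|\}.\tag{4.4}$$
The new metric is $W(I+\alpha(P-Q))W$. It grows in the directions where the subgradient moves and shrinks in those where the primal point moves. By (4.4) it is positive definite.

### 4.2. The algorithm

**Algorithm 1.** Start from $x=y=0$, $D=I$ and $\mu=R$. Repeat the following epoch.

1. Set $W=D^{1/2}$, $D_\kappa=(I+\kappa D)^{-1}(D+\kappa I)$, $o_0=0$ and $\lambda_0^{(i)}=\beta\mu$.
2. For $t=0,\dots,K-1$:
   - **(a)** Draw each $\zeta_t^{(i)}$ independently and uniformly from the sphere of radius $\sqrt{n_i}$ in $\mathbb R^{n_i}$. Put $e_t^{(i)}=\lambda_t^{(i)}\zeta_t^{(i)}$. Compute $u_t,v_t,a_t,b_t$ from $(o_t,e_t)$ by (3.2).
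   - **(b)** With $c_t=(D+\kappa I)^{-1}\big(Dx-y+2W(u_t-v_t)\big)$, compute
   $$x_t^f=\operatorname{prox}_f^{D_\kappa}(c_t),\qquad y_t^f=D_\kappa(x_t^f-c_t).$$
   Stop if $p_t^f=(x_t^f,y_t^f)$ and the point (3.1) form an $\varepsilon$-solution.
   - **(c)** Set
   $$r_t=W(x_t^f-\kappa y_t^f-x)-2u_t,\qquad o_{t+1}=o_t+r_t,\qquad\lambda_{t+1}^{(i)}=\lambda_t^{(i)}+\beta\sigma^3\ell_t^{(i)} .$$
3. Compute $P$, $Q$ and $\alpha$ by (4.3) and (4.4). Update
$$x\leftarrow x+\alpha W^{-1}\bar u,\qquad y\leftarrow y+\alpha W\bar v,$$
$$D\leftarrow W\big(I+\alpha(P-Q)\big)W,\qquad\mu\leftarrow\mu\sqrt{1-\alpha/16}.$$

An *iteration* is one pass through (a)–(c). It uses one proximal evaluation of $f$ and three of $g$, including the stopping test. The center is always a convex combination of points of $\mathcal G$, so it stays in $\operatorname{dom}g\times\operatorname{dom}g^*$. If $d=1$, the signs $\zeta_t^{(i)}=\pm1$ do not affect $u_t$, $v_t$, $P$ or $Q$, and the algorithm is deterministic.

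Step (b) produces a point $p_t^f\in\mathcal F$. Its image $(\tilde x,\tilde y)=\mathcal Tp_t^f$ satisfies $D\tilde x-\tilde y=(D+\kappa I)c_t$, and therefore
$$\mathcal Tp_t^f=\big(x+W^{-1}(2u_t+r_t),\ y+W(2v_t+r_t)\big).\tag{4.5}$$
So step 2 is a Peaceman–Rachford iteration between $\mathcal T\mathcal F$ and the smoothed graph of $\partial g$, dilated by a factor two about the center.

## 5. Structured penalties

If $f$ is quadratic, step (b) is one linear system with matrix $\nabla^2f+D_\kappa$. If $g$ is a weighted $\ell_1$-norm, step (a) consists of two soft-thresholding operations.

Nonquadratic losses and coupled penalties can be moved into $g$. Consider
$$\min_x\ \sum_{j=1}^q l_j\big((Ax)_j\big)+\mathcal R(x)+\sum_{\gamma=1}^{n_g}\Omega_\gamma(C_\gamma x),\tag{5.1}$$
where all functions are finite and convex, $\mathcal R$ is separable, and each $C_\gamma$ has at most $d$ rows. Let $C$ stack the matrices $C_\gamma$, and introduce $s=Ax$ and $z=Cx$. Take for $f$ the indicator of these linear constraints, and for $g$ the objective as a function of $(x,s,z)$. Then P.1 and P.2 hold with $N=n+q+n_g$. By the sum rule, a primal-dual solution exists whenever (5.1) has a minimizer.

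In a metric $\operatorname{diag}(D_1,D_2,D_3)$, the proximal step of $f$ is one linear system with matrix
$$D_1+A^\top D_2A+C^\top D_3C .$$
The matrix is fixed within an epoch. Without $C$, it has the generalized Gauss–Newton form used in [AB], and the Woodbury identity reduces the system to size $q$ when $q<n$.

Sparse logistic regression and the graph-guided fused lasso have $d=1$. Overlapping groups of size at most $d$ are also covered. For Euclidean group norms an explicit barrier is available, and interior-point bounds have a better dependence on $d$. The bound below requires no such knowledge of $\Omega_\gamma$.

## 6. Convergence analysis

Throughout this section P.1–P.3 hold. We analyze Algorithm 1 with its stopping test switched off, and show that the test is soon satisfied.

Consider one epoch, and mark its updated quantities by a subscript $+$. Define
$$\psi_i=\|(\xi^{(i)},\eta^{(i)})\|,\qquad\Psi=\sum_i\psi_i,\qquad\Phi=\mu\Psi+8(E+H).$$
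The function $\Phi$ is our potential. Let $G_t$ and $T_t$ be the means of the quantities $G$ and $T$ of Lemma 3.2 over the two probes at iteration $t$. Then
$$T_t=\langle u_t,v_t\rangle+\langle a_t,b_t\rangle,\qquad G_t=\langle\xi,\eta\rangle+\langle u_t,\eta\rangle+\langle v_t,\xi\rangle+T_t.\tag{6.1}$$
Also put $F_t=F(p_t^f)\ge0$ and
$$Z=\sum_{t<K}w_t\big(\|u_t\|^2+\|v_t\|^2\big),\qquad Y=\sum_i\big|\langle\bar o^{(i)},\xi^{(i)}+\eta^{(i)}\rangle\big| .$$

Randomness enters only through the following notion. An epoch is *regular* if, in every block (index suppressed):

- **R.1** For all $t<K$, we have $|\langle a_t,c\rangle|\le\tau\lambda_t\|c\|$ for $c\in\{\eta,a_0,\dots,a_{t-1}\}$, and $|\langle b_t,c\rangle|\le\tau\lambda_t\|c\|$ for $c\in\{\xi,b_0,\dots,b_{t-1}\}$.
- **R.2** For $0\le s\le K-m$ and $c\in\{\xi,\eta\}$, we have $\sum_{t=s}^{s+m-1}\langle\zeta_t,c\rangle^2\ge\frac m2\|c\|^2$.

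**Lemma 6.1.** If $d=1$, every epoch is regular. In general, conditionally on the earlier epochs, an epoch fails to be regular with probability at most $10NK^2e^{-\tau^2/2}$.

*Proof.* By (3.3), R.1 always holds in a block with $n_i\le\tau^2$. Condition R.2 always holds if $n_i=1$. This proves the first claim.

Now condition on everything before iteration $t$. This fixes $o_t$, $\lambda_t$ and the vectors $c$ in R.1. Then $\langle a_t,c\rangle$ and $\langle b_t,c\rangle$ are odd, $\lambda_t\|c\|$-Lipschitz functions of $\zeta_t$, so zero is a median of each. By Lévy's lemma, each inequality in R.1 fails with probability at most $4e^{-\tau^2/2}$. There are at most $2NK^2$ such inequalities.

For a fixed unit vector $c$, the variable $\omega=\langle\zeta_t,c\rangle^2$ has mean $1$ and second moment at most $3$. Hence $\mathbb Ee^{-\omega/6}\le1-\frac16+\frac1{24}\le e^{-1/8}$. By independence and Markov's inequality, each inequality in R.2 fails with probability at most $e^{m/12-m/8}\le e^{-\tau^2/2}$. There are at most $2NK$ of these. ∎

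The next lemma describes what the splitting iterations achieve.

**Lemma 6.2.** In every epoch,
$$5\big(\bar F+2\bar G+2\bar T+H-E\big)+4\sigma Z\le5\sigma Y+H+12d\beta^2N\mu^2+\frac{5\Psi^2}\nu .$$

*Proof.* By (4.5), $-F_t=\langle\xi+2u_t+r_t,\ \eta+2v_t+r_t\rangle$. Put $s_t=\|o_t\|^2+\langle o_t,\xi+\eta\rangle$. Expanding the product, and using (6.1), (3.3) and $\langle\xi,\eta\rangle=E-H$, we get
$$F_t+2G_t+2T_t+H-E+s_{t+1}-s_t=4\langle a_t,b_t\rangle\le\|e_t\|^2 .$$
Since $s_0=0$ and $w_{t-1}-w_t=\sigma w_t$,
$$\sum_{t<K}w_t(s_{t+1}-s_t)=\sigma\bar s+w_{K-1}s_K .$$
Here $s_K\ge-\|\xi+\eta\|^2/4\ge-\Psi^2/2$, and $w_{K-1}\le2/\nu$ by (4.2). Writing $\mathcal E=\sum_tw_t\|e_t\|^2$, we obtain
$$\bar F+2\bar G+2\bar T+H-E+\sigma\sum_tw_t\|o_t\|^2\le\mathcal E+\sigma Y+\Psi^2/\nu.\tag{6.2}$$

Next, $\|u_t\|^2+\|v_t\|^2=\|o_t\|^2-2T_t+2\langle a_t,b_t\rangle$ and $T_t\ge-H$. Therefore
$$\sum_tw_t\|o_t\|^2\ge Z-2H-\mathcal E/2.\tag{6.3}$$

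In each block, $\lambda_t=\beta\mu+\beta\sigma^3\sum_{s<t}\ell_s$. Young's convolution inequality, applied to the sequence $\sqrt{w_s}\,\ell_s$, gives
$$\sum_tw_t\Big(\sum_{s<t}\ell_s\Big)^2\le\Big(\sum_{j\ge1}(1+\sigma)^{-j/2}\Big)^2\sum_tw_t\ell_t^2\le\frac9{\sigma^2}\sum_tw_t\ell_t^2 .$$
Hence $\mathcal E\le2d\beta^2(N\mu^2+9\sigma^4Z)$. By (4.1),
$$6\mathcal E\le12d\beta^2N\mu^2+\sigma Z.\tag{6.4}$$
Multiply (6.2) by $5$ and insert (6.3). Since $10\sigma\le1$ and $5+\frac52\sigma\le6$, the claim follows from (6.4). ∎

The term $5\sigma Y$ is the error caused by the drift. The metric update cancels it.

**Lemma 6.3.** In a regular epoch,
$$\frac{\mu(\Psi_+-\Psi)}\alpha\le2\big(\bar G+E+3H+\bar T\big)-100\mu\Psi-5\sigma Y+2\sigma Z+mN\mu^2+\frac{\Psi^2}\nu .$$

*Proof.* Fix a block and suppress its index.

*Step 1: the change of metric.* Put $M=\alpha(P-Q)$. The scaled distance of the old center to $p^\star$, measured in the new metric, is the number $\psi'$ given by
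$$\psi'^2=\xi^\top(I+M)\xi+\eta^\top(I+M)^{-1}\eta .$$
By (4.4), $0\preceq\alpha P,\alpha Q\preceq I/8$. Thus $\|M\|\le1/8$ and $M^2\preceq2\alpha^2(P^2+Q^2)\preceq\frac\alpha4(P+Q)$. It follows that
$$(I+M)^{-1}\preceq I-M+\tfrac87M^2\preceq I-\tfrac\alpha2P+\tfrac{3\alpha}2Q ,$$
and so
$$\psi'^2-\psi^2\le\tfrac{3\alpha}2\big(\xi^\top P\xi+\eta^\top Q\eta\big)-\tfrac\alpha2\big(\xi^\top Q\xi+\eta^\top P\eta\big).\tag{6.5}$$

Write $\chi(c)=\langle c,\xi\rangle^2+\langle c,\eta\rangle^2$. For any pair $(a,b)$,
$$\langle a,\xi\rangle^2+\langle b,\eta\rangle^2\ge\tfrac12\chi(a+b)-\langle a,\eta\rangle^2-\langle b,\xi\rangle^2 .$$
Therefore a pair that enters (4.3) with weight $\gamma$ contributes at most
$$\alpha\gamma\Big(2\langle a,\eta\rangle^2+2\langle b,\xi\rangle^2-\tfrac14\chi(a+b)\Big)$$
to the right side of (6.5).

For the pair $(\bar u,\bar v)$, Cauchy–Schwarz and $\|(\bar u,\bar v)\|\le\bar\ell$ give
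$$\langle\bar u,\eta\rangle^2+\langle\bar v,\xi\rangle^2\le\bar\ell\,\psi\,X(\bar u,\bar v).$$
For the secant pairs, R.1 gives
$$\langle a_t,\eta\rangle^2+\langle b_t,\xi\rangle^2\le\tau\lambda_t\,\psi\,X(a_t,b_t).$$
Let $\tilde X=\frac12\sum_tw_t\big(X(u_t^+,v_t^+)+X(u_t^-,v_t^-)\big)$. Since $X$ is a seminorm, both $X(\bar u,\bar v)$ and $\sum_tw_tX(a_t,b_t)$ are at most $\tilde X$.

Suppose that $\psi>0$. Using $\psi'-\psi\le(\psi'^2-\psi^2)/(2\psi)$, we obtain
$$\frac{\mu(\psi'-\psi)}\alpha\le2\tilde X-\frac{\chi(\bar o)}{8\bar\ell\psi}-\frac1{8\tau\psi}\sum_tw_t\lambda_t\chi(\zeta_t).\tag{6.6}$$
If $\bar\ell=0$, then $\bar o=0$ and the middle term is read as zero.

*Step 2: the two negative terms.* The arithmetic–geometric mean inequality gives
$$\frac{\chi(\bar o)}{8\bar\ell\psi}+100\sigma^2\bar\ell\psi\ge5\sigma\sqrt{2\chi(\bar o)}\ge5\sigma|\langle\bar o,\xi+\eta\rangle| .$$

Put $w_{-1}=(1+\sigma)w_0\ge\sigma$. For $0\le s\le K-m$, condition R.2 yields
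$$\sum_{t=s}^{K-1}w_t\chi(\zeta_t)\ge w_{s+m-1}\frac m2\psi^2\ge\frac{w_{s-1}}{6\sigma}\psi^2 .$$
Insert $\lambda_t=\beta\mu+\beta\sigma^3\sum_{s<t}\ell_s$ and exchange the order of summation. With $\ell'=\sum_{s<K-m}w_s\ell_s$, this gives
$$\frac1{8\tau\psi}\sum_tw_t\lambda_t\chi(\zeta_t)\ge\frac{\beta\psi}{48\tau}(\mu+\sigma^2\ell')=100\psi(\mu+\sigma^2\ell').$$
By Cauchy–Schwarz and (4.2), $\bar\ell-\ell'\le\sqrt{2Z/\nu}$. So (6.6) implies
$$\frac{\mu(\psi'-\psi)}\alpha\le2\tilde X-100\mu\psi-5\sigma|\langle\bar o,\xi+\eta\rangle|+100\sigma^2\psi\sqrt{2Z/\nu}.\tag{6.7}$$
This also holds when $\psi=0$, because then $\psi'=0$.

*Step 3: the move of the center.* Both $I+M$ and its inverse are at most $\frac87I$. Hence $\psi_+\le\psi'+2\alpha\bar\ell$. Now sum over the blocks, using (6.7) and the following three bounds:
$$\sum_i\tilde X_i\le\bar G+E+3H+\bar T,$$
$$2\mu\sum_i\bar\ell^{(i)}\le2\mu\sqrt{NZ}\le\sigma Z+mN\mu^2,$$
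$$100\sigma^2\Psi\sqrt{2Z/\nu}\le\sigma Z+5000\sigma^3\Psi^2/\nu\le\sigma Z+\Psi^2/\nu .$$
The first of these is Lemma 3.2. The claim follows. ∎

**Proposition 6.4.** Suppose that an epoch is regular and starts with $\Phi\le16\nu\mu^2$. Then $\Phi_+\le16\nu\mu_+^2$, and
$$\frac{\Phi_+}{\mu_+^2}\le\frac\Phi{\mu^2}+2\alpha\nu-\alpha\,\frac{\bar F+\sigma Z}{\mu^2}.\tag{6.8}$$

*Proof.* The new center is a convex combination of the old center and the probe points. By convexity, $E_+\le(1-\alpha)E+\alpha\bar G$. By (6.1),
$$\langle\xi_+,\eta_+\rangle=\langle\xi+\alpha\bar u,\eta+\alpha\bar v\rangle=(1-\alpha)\langle\xi,\eta\rangle+\alpha(\bar G-\bar T)+\alpha^2\langle\bar u,\bar v\rangle .$$
Subtracting gives $H_+\le(1-\alpha)H+\alpha\bar T+\alpha^2Z/2$.

Combine these two bounds with Lemma 6.3, using $\mu_+\le\mu$ and $4\alpha\le\sigma$:
$$\frac{\Phi_+-\Phi}\alpha\le10\bar G+10\bar T-6E-2H-100\mu\Psi-5\sigma Y+3\sigma Z+mN\mu^2+\frac{\Psi^2}\nu .$$
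Lemma 6.2 eliminates $\bar G$, $\bar T$ and $Y$:
$$\frac{\Phi_+-\Phi}\alpha\le-5\bar F-E-6H-\sigma Z-100\mu\Psi+\frac{6\Psi^2}\nu+\nu\mu^2 .$$
The hypothesis gives $\Psi\le16\nu\mu$, and so $6\Psi^2/\nu\le96\mu\Psi$. Consequently,
$$\Phi_+\le(1-\alpha/8)\Phi+\alpha\nu\mu^2-\alpha(\bar F+\sigma Z).\tag{6.9}$$
The right side is at most $16\nu\mu^2(1-\alpha/16)=16\nu\mu_+^2$, which proves the first claim. That claim gives
$$\Phi_+/\mu^2=(1-\alpha/16)\,\Phi_+/\mu_+^2\ge\Phi_+/\mu_+^2-\alpha\nu .$$
Dividing (6.9) by $\mu^2$ now gives (6.8). ∎

It remains to bound the step lengths from below. All constants implied by $O(\cdot)$ are absolute.

**Lemma 6.5.** Let $L=1$ if $d=1$, and $L=\lceil\log_2\nu\rceil$ otherwise. In a regular epoch,
$$1/\alpha=O\Big(L\big(\sqrt{\nu m}+\sqrt Z/\mu\big)\Big).$$

*Proof.* Since $m\le\sqrt{\nu m}$, it suffices to bound $\theta$. We bound one block of $Q$; the argument for $P$ is the same. The first term in (4.3) has norm at most $\bar\ell/\mu\le\sqrt Z/\mu$. The second term is $(\mu\tau)^{-1}\sum_tw_t\lambda_tq_tq_t^\top$, where $q_t=a_t/\lambda_t$ and $\|q_t\|\le\sqrt d$.

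If $d=1$, its norm is at most
$$(\mu\tau)^{-1}\sum_tw_t\lambda_t\le4800\,(1+\sigma^2\bar\ell/\mu),$$
because $\sum_{t>s}w_t\le w_s/\sigma$. This proves the lemma for $d=1$.

In general, R.1 gives $|\langle q_s,q_t\rangle|\le\tau\sqrt d$ for $s\ne t$. Gershgorin's theorem for the Gram matrix shows that $\|\sum_tq_tq_t^\top\|\le d+K\tau\sqrt d$. Since the weights decrease, $w_t\lambda_t\le\beta(2\sigma\mu+\sigma^3\bar\ell)$. So the second term has norm at most
$$4800\,\big(2\sigma+\sigma^3\sqrt Z/\mu\big)\big(d+K\tau\sqrt d\big).$$
The parameters satisfy $\sigma d\le d^{2/3}\le\sqrt{\nu m}$ and $\sigma K\tau\sqrt d=L\tau\sqrt d\le L\sqrt{\nu m}$. They also satisfy $\sigma^3d\le1$ and $\sigma^3K\tau\sqrt d\le L$. The claim follows. ∎

**Theorem 6.6.** Suppose that P.1–P.3 hold and that the proximal operators are evaluated exactly. Let $\varepsilon,\delta\in(0,1)$.

1. If $d=1$ and $\tau=1$, Algorithm 1 is deterministic and returns an $\varepsilon$-solution within
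$$O\big(\sqrt n\,\log(2n)\,\log(2n/\varepsilon)\big)$$
iterations. It changes the metric $O(\sqrt n\log(2n/\varepsilon))$ times.
2. If $d\ge2$, let $\Lambda=\log\big(2dN\log(3/\varepsilon)/\delta\big)$ and $\tau=C_0\sqrt\Lambda$, where $C_0$ is a sufficiently large absolute constant. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-solution within
$$O\Big(d\sqrt N\,\Lambda^4\big(\Lambda+\log(1/\varepsilon)\big)\Big)$$
iterations.

*Proof.* Index the epochs by $k=0,1,\dots$, and suppose that the first $J$ of them are regular.

Initially $H=0$ and $E=\langle\xi,\eta\rangle\le2R^2$. Also $\Psi\le2\sqrt NR$, by Lemma 3.1. Hence $\Phi_0\le16\nu\mu_0^2$, and Proposition 6.4 applies to all $J$ epochs by induction. Sum (6.8) over any run of consecutive epochs among them, with total step length $S'$. This gives
$$\sum_k\alpha_k\frac{\bar F_k+\sigma Z_k}{\mu_k^2}\le\nu(16+2S').\tag{6.10}$$
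Put $S_0=16\log(18\nu/\kappa^3)$ and $S=S_0+2$. There are two cases.

*Case 1: $\sum_{k<J}\alpha_k\ge S$.* Let $k_0$ be the first index with $\sum_{k<k_0}\alpha_k\ge S_0$. Then $\mu_k^2\le R^2e^{-S_0/16}$ for $k\ge k_0$. The epochs $k_0,\dots,J-1$ have total step length $S'\ge1$. By (6.10), one of them satisfies
$$\bar F_k\le18\nu\mu_k^2\le\kappa^3R^2 .$$
Some iteration of that epoch has $F_t\le\kappa^3R^2$. By Lemma 3.1(3), it passes the stopping test.

*Case 2: $\sum_{k<J}\alpha_k<S$.* By Cauchy–Schwarz and (6.10),
$$\sum_{k<J}\alpha_k\frac{\sqrt{Z_k}}{\mu_k}\le\sqrt{S\cdot m\nu(16+2S)}=O\big(S\sqrt{\nu m}\big).$$
Lemma 6.5 then gives $J=\sum_{k<J}\alpha_k\cdot\alpha_k^{-1}=O(LS\sqrt{\nu m})$.

Take $J=\lceil C_1LS\sqrt{\nu m}\,\rceil$, with an absolute constant $C_1$ large enough to exclude Case 2. If the first $J$ epochs are regular, the algorithm stops within $JK$ iterations.

For $d=1$ and $\tau=1$, all epochs are regular. In this case $m=O(1)$, $\nu=O(n)$, $K=O(\log(2n))$ and $S=O(\log(2n/\varepsilon))$. This proves part (1).

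For $d\ge2$, we have $m=O(\tau^2d^{1/3})$ and $\nu=O(\tau^2dN)$. By Lemma 6.1, the probability that one of the first $J$ epochs is not regular is at most $10JNK^2e^{-\tau^2/2}$. The factor $JNK^2$ is bounded by a fixed polynomial in $\tau$, $d$, $N$ and $\log(3/\varepsilon)$. So this probability is at most $\delta$ when $C_0$ is large enough. Finally, $L=O(\Lambda)$ and $S=O(\Lambda+\log(1/\varepsilon))$, which gives
$$J=O\big(d^{2/3}\sqrt N\,\Lambda^2S\big),\qquad K=O\big(d^{1/3}\Lambda^2\big).$$
This proves part (2). ∎

**Corollary 6.7.** Under the assumptions of Theorem 6.6, suppose also that $f$ is $L_0$-Lipschitz on the ball $\|x\|\le3R$. Then the returned point $x^g$ satisfies
$$\mathcal L(x^g)-\min\mathcal L\le\varepsilon R\,(6R+L_0).$$
If instead $g$ is $L_0$-Lipschitz on that ball, the same bound holds for $x^f$.

*Proof.* Both points lie in the ball, and $\|x^f-x^g\|\le\varepsilon R$. Apply (2.2). ∎

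For a prescribed objective error, $R$ and $L_0$ therefore enter the iteration count only through logarithms.

**Remark 6.8.** The proof of Theorem 6.6 uses $f$ only through the maximal monotonicity of $\partial f$. The theorem therefore holds for inclusions $0\in\mathcal A(x)+\partial g(x)$ with any maximal monotone $\mathcal A$, when step (b) uses the scaled resolvent of $\mathcal A$. This includes monotone complementarity problems that satisfy P.3.

## 7. Conclusion

Iterations made of one proximal step of $f$ and a few block-diagonal proximal steps of $g$ can solve (1.1) at a linear rate that depends on the block structure and on no condition number. Given exact proximal operators and a bound on the distance to a primal-dual solution, about $d\sqrt N$ iterations per digit suffice, up to logarithms. The guarantee is deterministic for separable penalties and holds with high probability otherwise.

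The result counts proximal evaluations in exact arithmetic. Its constants are large, and we make no claim about practical speed. We also do not prove that the factor $d\sqrt N$ is optimal. A matching lower bound and an analysis with inexact proximal steps remain open.

## References

- [AB] A. D. Adeoye and A. Bemporad, Self-concordant smoothing in proximal quasi-Newton algorithms for large-scale convex composite optimization, arXiv:2309.01781.
- [AHLL] D. Applegate, O. Hinder, H. Lu and M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, *Math. Program.* 201 (2023).
- [BC] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.
- [BGLW] H. H. Bauschke, R. Goebel, Y. Lucet and X. Wang, The proximal average: basic theory, *SIAM J. Optim.* 19 (2008).
- [Ch] S. Chubanov, A polynomial projection algorithm for linear feasibility problems, *Math. Program.* 153 (2015).
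- [DJLPY] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, NeurIPS 2022.
- [GB] P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, *IEEE Trans. Automat. Control* 62 (2017).
- [HKS] Z. Huang, L. Khachiyan and K. Sikorski, Approximating fixed points of weakly contracting mappings, *J. Complexity* 15 (1999).
- [HR] R. Hoberg and T. Rothvoss, An improved deterministic rescaling for linear programming algorithms, IPCO 2017.
- [Li] X.-L. Li, Preconditioned stochastic gradient descent, *IEEE Trans. Neural Netw. Learn. Syst.* 29 (2018).
- [LM] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* 16 (1979).
- [LSS] J. D. Lee, Y. Sun and M. A. Saunders, Proximal Newton-type methods for minimizing composite functions, *SIAM J. Optim.* 24 (2014).
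- [LT] D. A. Lorenz and Q. Tran-Dinh, Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence, *Comput. Optim. Appl.* 74 (2019).
- [Ma] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.
- [NN] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.
- [PG] G. B. Pereira and P. J. Goulart, A unified view of operator splitting and interior-point methods, arXiv:2611.31084.
- [TKC] Q. Tran-Dinh, A. Kyrillidis and V. Cevher, An inexact proximal path-following algorithm for constrained convex minimization, *SIAM J. Optim.* 24 (2014).
- [VGL] P. C. N. Verheijen, D. Goswami and M. Lazar, SuperADMM: solving quadratic programs faster with dynamic weighting ADMM, arXiv:2506.11608.
- [XF] Z. Xiong and R. M. Freund, The role of level-set geometry on the performance of PDHG for conic linear optimization, arXiv:2406.01942.
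- [XFG] Z. Xu, M. A. T. Figueiredo and T. Goldstein, Adaptive ADMM with spectral penalty parameter selection, AISTATS 2017.
- [ZGU] W. Zhang, W. Gao and M. Udell, Operator splitting methods with online scaling, arXiv:2609.10732.
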